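# A Short Primal Proof of Finite Termination for Convex Outer Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fletcher and Leyffer (1994) proved that outer approximation solves a convex Mixed Integer NonLinear Program (MINLP) in finitely many iterations, or detects that it is infeasible. The functions are continuously differentiable, the continuous variables lie in a compact polyhedron, and there are finitely many integer assignments. Each subproblem is solved exactly and satisfies a constraint qualification at its solution.

A shorter proof is given, in which one Taylor expansion deals with both feasible and infeasible subproblems. Starting from the constraint qualification in Abadie's form, it uses no multipliers, duality or subdifferential calculus, and it covers all the Phase I problems of the original theorem. An example shows that the constraint qualification must be understood to apply to these Phase I problems too.

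The same expansion proves finite termination for nonsmooth objectives $f+h(g)$, with $f$ and $g$ smooth and convex and $h$ convex and monotone.

**Key words:** Mixed integer nonlinear programming, outer approximation, finite termination, constraint qualification.

## 1 Introduction

Outer approximation was introduced by Duran and Grossmann [4]. It alternates between a continuous subproblem, in which the integer variables are fixed, and a linear master program assembled from linearizations at the subproblem solutions. Fletcher and Leyffer [6] established its finite termination for the problem

$$\mathrm{P}\left\{\begin{array}{ll}\min\limits_{x,y} & f(x,y)\\ \text{subject to} & g(x,y)\leq 0\\ & x\in X,\ y\in Y,\end{array}\right.$$

where $Y\subset\mathbb{R}^p$ is the nonempty set of admissible integer assignments. Their assumptions are as follows.

**A1** The set $X\subset\mathbb{R}^n$ is a nonempty compact polyhedron, and $f,g_1,\ldots,g_m$ are convex on $\mathbb{R}^n\times\mathbb{R}^p$.

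**A2** These functions are continuously differentiable.

**A3** Every subproblem satisfies a constraint qualification at its solution.

Here "subproblem" includes the Phase I problem that is solved when an assignment is infeasible. This reading is implicit in [6], where the Kuhn–Tucker conditions are applied to that problem. Section 4 shows that the theorem is false without it.

The substance of the theorem is that no assignment is visited twice, and the harder case is an infeasible assignment. The proofs known to us all treat this case by a dual argument. In [6] the linearizations are combined using Phase I multipliers and a normal vector to $X$. Bonami et al. [2] also use the Kuhn–Tucker conditions. Wei and Ali [11] and Wei, Liu and Zeng [12] use their subdifferential form, in order to admit nonsmooth functions, and Lubin et al. [8] use conic duality. Tamm and Kronqvist [10] give a brief primal argument for feasible assignments, but quote Lemma 1 of [6] for infeasible ones.

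The dual argument can be dropped. If a point satisfies the linearized constraints, then moving a small fraction $t$ of the way towards it multiplies each constraint violation by at most $1-t$, to first order. This cannot happen at a solution of a Phase I problem with positive value. The expansion that shows this also settles the feasible case, so that the whole proof consists of one short lemma and the gradient inequality.

The ingredients are not new. The estimate on the violations is the classical descent property of Newton steps for systems of inequalities; see for example Burke and Han [3]. The treatment of feasible assignments is the "no feasible descent direction" argument of [6], and the final counting and optimality argument is also from there. Our contribution is to use the first of these ideas in place of the dual argument, which merges the two cases.

Section 2 proves the lemma. Section 3 deduces the equivalence of P with a mixed integer linear program, and Section 4 proves the main result, Theorem 2, without using Section 3. Section 5 treats the nonsmooth problem. The three theorems are numbered like their counterparts in [6].

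A superscript $j$ denotes evaluation at $(x^j,y^j)$, and $a^+=\max(a,0)$. The linearization of a differentiable function $c$ about $(x^j,y^j)$ is written

$$L^jc(x,y)=c^j+(\nabla c^j)^T\begin{pmatrix}x-x^j\\ y-y^j\end{pmatrix}.$$

## 2 Feasible and infeasible subproblems

An assignment $y^j\in Y$ gives rise to the problem

$$\mathrm{NLP}(y^j)\left\{\begin{array}{ll}\min\limits_{x} & f(x,y^j)\\ \text{subject to} & g(x,y^j)\leq 0,\quad x\in X.\end{array}\right.$$

If this is feasible, let $x^j$ be a solution. If not, Phase I is taken, as in [6], to return a solution $x^j$ of a problem

$$\mathrm{F}(y^j)\left\{\begin{array}{ll}\min\limits_{x} & \phi(x)=\sum\limits_{l\notin J}w_l\,g_l^+(x,y^j)\\ \text{subject to} & g_l(x,y^j)\leq 0\quad (l\in J),\quad x\in X\end{array}\right.$$

with $\phi(x^j)>0$. The index set $J$ and the weights $w_l\geq0$ may depend on $j$. By compactness, $J=\emptyset$ with unit weights is always a possible choice.

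The *subproblem* at $y^j$ is whichever of these two problems $x^j$ solves. Its feasible set is denoted by $C$, and for NLP($y^j$) we put $J=\{1,\ldots,m\}$.

The *cuts from* $y^j$ are the following inequalities in $(x,y,\eta)$:

$$L^jg_l(x,y)\leq 0\qquad (l\in A^j), \tag{1}$$

$$L^jf(x,y)\leq\eta\qquad\text{(only if NLP}(y^j)\text{ is feasible).} \tag{2}$$

Here $A^j$ is any index set containing every $l$ with $g_l^j\geq0$, so the inactive constraints may be kept or omitted. A convex function lies above its linearizations, and hence

$$\text{if }(x,y)\text{ is feasible in P, then }(x,y,f(x,y))\text{ satisfies every cut.} \tag{3}$$

Assumption **A3** is used in the form suggested in [6], which is Abadie's condition [1] that every linearized feasible direction is tangent to $C$. Written out, it gives the following.

**(Q)** If $x\in X$ and $L^jg_l(x,y^j)\leq0$ for every $l\in J$ with $g_l^j=0$, then for some sequence $t\downarrow0$ there are points $x_t\in C$ with $x_t=x^j+t(x-x^j)+o(t)$.

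It is checked below that every other constraint qualification implies (Q). When $J=\emptyset$ the condition is automatic, since $x_t$ can be taken on the segment from $x^j$ to $x$.

**Lemma 1** *Assume **A1** to **A3**. If $x\in X$ and $(x,y^j,\eta)$ satisfies the cuts from $y^j$, then NLP($y^j$) is feasible and $\eta\geq f^j$.*

**Proof:** By (1), condition (Q) applies to $x$ and provides points $x_t\in C$. For any differentiable function $c$, Taylor's formula gives

$$c(x_t,y^j)=(1-t)\,c^j+t\,L^jc(x,y^j)+o(t). \tag{4}$$

Suppose that the subproblem is F($y^j$). Taking $c=g_l$ in (4) and using (1) gives

$$g_l^+(x_t,y^j)\leq(1-t)(g_l^j)^++o(t).$$

This holds for $l\notin A^j$ as well, because then $g_l^j<0$ and the left side vanishes for small $t$. Summing with the weights $w_l$ and using the optimality of $x^j$,

$$\phi(x^j)\leq\phi(x_t)\leq(1-t)\,\phi(x^j)+o(t), \tag{5}$$

which is impossible since $\phi(x^j)>0$. So the subproblem is NLP($y^j$). Taking $c=f$ in (4) and using (2),

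$$f^j\leq f(x_t,y^j)\leq(1-t)f^j+t\eta+o(t), \tag{6}$$

and therefore $f^j\leq\eta$. □

The rest of this section concerns the scope of the lemma.

*Other measures of infeasibility.* Inequality (5) also holds for $\phi=\max_l g_l^+$, so an $l_\infty$ Phase I is covered directly. It is immaterial whether $x^j$ lies at a kink of some $g_l^+$. A multiplier proof has to allow for such kinks by distinguishing $g_l^j<0$, $g_l^j=0$ and $g_l^j>0$, as in [12, Section 3.2].

*Other constraint qualifications.* A constraint qualification is a condition on the constraints which ensures that Kuhn–Tucker multipliers exist for every smooth objective minimized over $C$ at $x^j$. Under **A1** and **A2**, any such condition implies (Q). This is well known (cf. Gould and Tolle [7]), and the argument is brief.

Since $C$ is convex, its tangent cone at $x^j$ is the closed convex cone generated by $C-x^j$ [9, Theorem 6.9]. If (Q) fails for $x$, then $d=x-x^j$ lies outside this cone. Hence some vector $a$ has $a^Td<0$ and $a^T(z-x^j)\geq0$ for all $z\in C$, so that $x^j$ minimizes $a^Tz$ over $C$. Multipliers would express $-a$ as a nonnegative combination of the normals of the active constraints, including those of $X$. Each of these normals has a nonpositive inner product with $d$, which contradicts $a^Td<0$.

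*Strongly active constraints.* It is remarked in [6] that constraints with zero multiplier or zero weight need not be linearized. This refinement also follows from (4). Let $\psi$ be the objective of the subproblem. In place of **A3**, assume only that multipliers exist for this objective. In the convex case this means that there are $\lambda_l\geq0$ ($l\in J$), with $\lambda_lg_l^j=0$, such that $x^j$ minimizes $\psi+\sum_{l\in J}\lambda_lg_l(\cdot,y^j)$ over $X$.

Now $A^j$ need only contain those $l\in J$ with $\lambda_l>0$, and those $l\notin J$ with $w_l>0$ and $g_l^j\geq0$. To see this, take $x_t=x^j+t(x-x^j)\in X$. Whenever $\lambda_l>0$, (1) and (4) give $g_l(x_t,y^j)\leq o(t)$, and so

$$\psi(x^j)\leq\psi(x_t)+\sum_{l\in J}\lambda_lg_l(x_t,y^j)\leq\psi(x_t)+o(t).$$

Thus the first inequalities in (5) and (6) hold up to $o(t)$, and the second ones are obtained as before. Lemma 1, and with it Theorems 1 and 2, therefore remains valid in this setting.

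## 3 Reformulation of P

Suppose that a subproblem has been solved for every assignment in $Y$. Let M be the problem of minimizing $\eta$ subject to $x\in X$, $y\in Y$ and all the resulting cuts.

**Theorem 1** *Assume **A1** to **A3**, and let $Y$ be finite. Then P and M have the same optimal value ($\infty$ if they are infeasible) and the same optimal assignments $y$. If $(x^*,y^*)$ solves P, then $(x^*,y^*,f(x^*,y^*))$ solves M.*

**Proof:** Fix $y=y^j$ in M. If NLP($y^j$) is infeasible, then Lemma 1 shows that no feasible point remains. Otherwise Lemma 1 gives $\eta\geq f^j$, and (3) shows that this bound is attained at every solution $x$ of NLP($y^j$). Now minimize over $y^j\in Y$. □

Theorem 1 of [6] asserts in addition that every solution of M solves P. This fails for the continuous variables. When $x^2$ is minimized over $[-1,1]$, the only cut is $\eta\geq0$, and every $x\in[-1,1]$ is optimal in M. The one-directional form given above is the one used in later work [2, 12].

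## 4 The algorithm

Let UBD be the least value of $f^j$ over the feasible NLP subproblems solved so far, with UBD $=\infty$ if there are none. The master program at iteration $i$ has the constraints

$$M^i\left\{\begin{array}{l}\text{the cuts from }y^0,\ldots,y^i\\ \eta<\mathrm{UBD}\\ x\in X,\ y\in Y.\end{array}\right.$$

**Algorithm 1: Outer Approximation**

Choose $y^0\in Y$ and set UBD $=\infty$. For $i=0,1,2,\ldots$ carry out the following steps.

1. Solve the subproblem at $y^i$ to obtain $x^i$, and form its cuts.
2. If NLP($y^i$) is feasible and $f^i<\mathrm{UBD}$, set $(x^*,y^*)=(x^i,y^i)$ and $\mathrm{UBD}=f^i$.
3. If $M^i$ is infeasible, stop. Otherwise let $y^{i+1}$ be the $y$-part of any feasible point of $M^i$.

The linear algorithm of [6] chooses the point in step 3 by minimizing $\eta$. The quadratic algorithm adds a curvature term to this objective. Both are instances of Algorithm 1.

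**Theorem 2** *Assume **A1** to **A3**, and let $Y$ be finite. Then Algorithm 1 stops after at most $|Y|$ iterations. On exit, either UBD is finite and $(x^*,y^*)$ solves P, or UBD $=\infty$ and P is infeasible.*

**Proof:** Suppose that $(x,y^j,\eta)$ is feasible in $M^i$ for some $j\leq i$. By Lemma 1, NLP($y^j$) is feasible and $\eta\geq f^j\geq\mathrm{UBD}$, which violates a constraint of $M^i$. So the assignments $y^0,y^1,\ldots$ are distinct, and there are at most $|Y|$ iterations.

On exit $M^i$ is infeasible, so by (3) no feasible point of P has $f(x,y)<\mathrm{UBD}$. If UBD $=\infty$, this says that P is infeasible. Otherwise $(x^*,y^*)$ is feasible with value UBD, and hence optimal. □

If the bound in $M^i$ is replaced by $\eta\leq\mathrm{UBD}-\epsilon$ with $\epsilon>0$, the same proof shows that the algorithm returns an $\epsilon$-optimal point whenever P is feasible. Pure integer problems are included as the case $n=0$.

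It remains to show that **A3** cannot be restricted to the problems NLP($y^j$). Consider

$$\left\{\begin{array}{ll}\min\limits_{x,y} & x^2+y\\ \text{subject to} & g_1=1-x-2y\leq0\\ & g_2=x^2-y\leq0\\ & x\in[-2,2],\ y\in\{0,1\}.\end{array}\right.$$

The only feasible assignment is $y=1$. The unique solution of NLP(1) is $x=0$, where no constraint is active, so a constraint qualification holds there. Start from $y^0=1$ and linearize all the functions. Then UBD $=1$, and the cuts are

$$1-x-2y\leq0,\qquad -y\leq0,\qquad y\leq\eta.$$

The point $(x,y,\eta)=(1,0,0)$ minimizes $\eta$ in $M^0$, so $y^1=0$. Let Phase I use $J=\{2\}$ and $w_1=1$. Then $C=\{0\}$, and it returns $x^1=0$ with $\phi(x^1)=1$. The new cuts are copies of the first two above, so the algorithm repeats $y=0$ for ever. Condition (Q) fails for F(0) at $x=1$.

## 5 Nonsmooth MINLP problems

The second problem class of [6] is

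$$\mathrm{P}_{ns}\left\{\begin{array}{ll}\min\limits_{x,y} & \Phi(x,y)=f(x,y)+h(g(x,y))\\ \text{subject to} & x\in X,\ y\in Y,\end{array}\right.$$

where $h:\mathbb{R}^m\to\mathbb{R}$ is convex and nondecreasing in each argument. The subproblem at $y^j$ is to minimize $\Phi(\cdot,y^j)$ over $X$, and it is always feasible. Its solution $x^j$ yields the single cut

$$L^jf(x,y)+h\big(L^jg(x,y)\big)\leq\eta. \tag{7}$$

Let Algorithm 2 be Algorithm 1 with this subproblem and this cut, and with $\Phi$ in place of $f$ in the definition of UBD.

The next proof uses the usual directional argument for convex composite functions (cf. [5, Chapter 14]). The optimality conditions in multiplier form, on which the proof in [6] rests, are not needed.

**Theorem 3** *Assume **A1** and **A2**, let $h$ be as above, and let $Y$ be finite. Then Algorithm 2 stops after at most $|Y|$ iterations at a solution of $\mathrm{P}_{ns}$.*

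**Proof:** Let $x\in X$, suppose that $(x,y^j,\eta)$ satisfies (7), and put $x_t=x^j+t(x-x^j)\in X$ for $0<t<1$. Since $h$ is finite and convex, it is locally Lipschitz. Applying (4) to the components of $g$, and then the convexity of $h$, gives

$$h(g(x_t,y^j))\leq(1-t)\,h(g^j)+t\,h\big(L^jg(x,y^j)\big)+o(t).$$

Adding (4) for $c=f$ and using (7),

$$\Phi^j\leq\Phi(x_t,y^j)\leq(1-t)\,\Phi^j+t\eta+o(t).$$

Hence $\eta\geq\Phi^j$, which is the analogue of Lemma 1.

Moreover $L^jf\leq f$, $L^jg\leq g$ and $h$ is monotone, so every point $(x,y,\Phi(x,y))$ satisfies (7). This is the analogue of (3). The proof of Theorem 2 uses only these two facts, so it applies unchanged, and UBD is finite after the first iteration. □
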